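# Asymptotic Minimax Risk of Smoothed Entropy and Mutual Information Estimation under Eigenvalue Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a decaying covariance spectrum can help in estimating the smoothed entropy $h(X+Z)$, $Z\sim\mathcal N(0,\sigma^2I_D)$, from $n$ samples of $X$. The dimension $D$ is unrestricted, and the covariance eigenvalues are bounded by a fixed sequence $\lambda_j$. If this sequence decays at least as fast as a summable power and more slowly than doubly exponentially, the minimax absolute error as $n\to\infty$ is
$$\Big(\frac12+o(1)\Big)\max_{0<p\le1}p\Big[\frac12\sum_j\log\Big(1+\frac{\lambda_j}{p\sigma^2}\Big)-\log(np)\Big].$$
A shifted plug-in estimator attains it without dimensionality reduction. For power-law spectra $j^{-\alpha}$ and $j^{-\beta}$, $\alpha\ge\beta>1$, we also find the minimax error for the mutual information between two noisy vectors, including its constant. Its order is $(\log n)^{-\beta(\alpha-1)/\alpha}$. When $\alpha>\beta$, this is faster than the optimal rate for two of its three constituent entropies, and projecting onto $O(\log n)$ principal components can lose more than this. For power-law spectra, both rates are unchanged under any fixed sub-Gaussian bound.

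## I. Introduction

This paper concerns the smoothed entropy [2], [3]
$$h_\sigma(X)=h(X+Z),\qquad Z\sim\mathcal N(0,\sigma^2I_D),$$
of a high-dimensional random vector $X$, to be estimated from $n$ samples of $X$. Its main use is in measuring information in noisy systems. For example, if $(X,Y)$ can be sampled jointly and $Z_1,Z_2$ are independent Gaussian noises, then
$$\mathsf I(X+Z_1;Y+Z_2)=h_\sigma(X)+h_\sigma(Y)-h_\sigma(X,Y).\tag{1}$$

For sub-Gaussian $X$ the plug-in estimator has error $O(c^Dn^{-1/2})$, and some exponential dependence on $D$ is unavoidable [3]. Greenewald, Kingsbury and Yu [1] therefore proposed projecting first onto $d$ principal components (PCA). Under sub-Gaussian, second moment and eigengap assumptions, their bound replaces $c^D$ by $c^d$. It also contains a persistent term of order $\sqrt{DL_d}$, where $L_d=\sum_{j>d}\lambda_j$ is the unexplained variance.

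When the spectrum decays gradually, $d$ must grow with $n$, and the term $c^dn^{-1/2}$ permits only $d=O(\log n)$. For $\lambda_j\asymp j^{-\alpha}$ the resulting guarantee is of order $\sqrt D(\log n)^{-(\alpha-1)/2}$. We ask what the best estimator achieves for a given spectrum, and whether PCA is needed to achieve it.

For entropy we give an asymptotically exact answer, valid for all spectra between summable power-law decay and doubly exponential decay. For power laws the error has order $(\log n)^{-(\alpha-1)}$, with no dependence on $D$. The unprojected plug-in estimator is asymptotically worse than optimal by exactly a factor of two, and no projection reduces its bias.

For the mutual information (1) with power-law spectra, bounding the three entropy errors separately can give the wrong rate. We obtain the exact asymptotic risk with an estimator that discards the samples at which the plug-in saturates. If the two spectra decay with different exponents, PCA must retain a power of $\log n$ greater than the first for its worst-case loss to be of the order of this risk.

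The closest earlier results are the upper bound of [1] and the lower bound of [3], which embeds discrete entropy estimation in a channel code. McAllester and Stratos [4] proved a $\log n$ ceiling for distribution-free lower confidence bounds on mutual information. More recently, Ghosh et al. [5] obtained root-$n$ entropy estimates for Gaussian mixtures from noisy samples, and Hore and Barber [6] showed that inference on a smoothed total variation distance depends on the effective dimension. To our knowledge, neither the minimax rates nor the constants under eigenvalue decay were known.

Our upper bounds start from standard soft-covering inequalities [7], [8]. Our lower bounds use Poissonization and moment matching, as developed for discrete distributions by Valiant and Valiant [9] and by Wu and Yang [10].

## II. Smoothed Entropy Estimation without Dimensionality Reduction

We begin with notation. Logarithms are natural. For a law $P$ on $\mathbb R^D$, let
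$$\mathcal I(P)=\mathsf I(X;X+Z)=h_\sigma(X)-\tfrac D2\log(2\pi e\sigma^2).$$
Estimating $h_\sigma(X)$ is equivalent to estimating $\mathcal I(P)$. For a joint law $P$ of $(X,Y)$, write $\mathcal M(P)$ for the mutual information (1).

Let $P_n$ be the empirical law. The plug-in estimator is $\mathcal I(P_n)$. In this normalization the estimator of [1], including its dimension correction, is $\mathcal I(\Pi P_n)$, where $\Pi$ is an estimated PCA projection.

**Proposition 1.** *For every $P$ with finite second moment and every orthogonal projection $\Pi$, possibly depending on the data,*
$$\mathbb E|\mathcal I(P_n)-\mathcal I(P)|\le\mathbb E|\mathcal I(\Pi P_n)-\mathcal I(P)|+\frac{\log(en)}{\sqrt n}.$$

The proof is in Appendix A. We therefore use the unprojected plug-in for entropy.

For mutual information we modify it. Put $V^1=X$, $V^2=Y$ and $V^3=(X,Y)$, with corresponding noises $Z^1=Z_1$, $Z^2=Z_2$ and $Z^3=(Z_1,Z_2)$. Let $\varphi$ denote the noise density in the appropriate dimension. Draw a uniform sample index $J$ and fresh noise, and set
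$$\hat f_k(y)=\frac1n\sum_{l=1}^n\varphi(y-V^k_l),\qquad \hat\imath_k=\log\frac{\varphi(Z^k)}{\hat f_k(V^k_J+Z^k)}.$$
The plug-in estimate of (1) is the conditional mean of $\hat\imath_1+\hat\imath_2-\hat\imath_3$ given the sample.

Always $\hat\imath_k\le\log n$. We call the draw *saturated* on the event
$$\mathcal S=\{\max_k\hat\imath_k>\log(n/2)\},$$
where sample $J$ supplies more than half of one of its own density estimates. Discarding these draws gives
$$T_n=\mathbb E\big[(\hat\imath_1+\hat\imath_2-\hat\imath_3)\mathbf 1_{\mathcal S^c}\,\big|\,\text{sample}\big].\tag{2}$$
Our estimator $\bar T_n$ averages (2) over $\lfloor e^{\sqrt{\log n}}\rfloor$ disjoint blocks of the sample, of equal and maximal size.

## III. Convergence Rates under Eigenvalue Decay

**Definition 1.** A *spectrum* is a positive, nonincreasing, summable sequence $\lambda$. The class $\mathcal P_D(\lambda)$ consists of the centered laws on $\mathbb R^D$ whose $j$th largest covariance eigenvalue is at most $\lambda_j$ for each $j\le D$. The minimax risk is
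$$R_n(\lambda)=\sup_D\ \inf_{\hat{\mathcal I}}\ \sup_{P\in\mathcal P_D(\lambda)}\mathbb E|\hat{\mathcal I}-\mathcal I(P)|.$$
Similarly, $R_n(\lambda,\mu)$ is the minimax risk for $\mathcal M(P)$ over joint laws with marginals in $\mathcal P_D(\lambda)$ and $\mathcal P_D(\mu)$.

All limits are taken as $n\to\infty$ with $\sigma$ and the spectra fixed. Our upper bounds hold uniformly in $D$, and our lower bounds hold for every $D\ge n^{1/10}$. Define
$$C_\lambda(p)=\frac12\sum_{j\ge1}\log\Big(1+\frac{\lambda_j}{p\sigma^2}\Big),\qquad B_n=\max_{0<p\le1}p\big[C_\lambda(p)-\log(np)\big].$$

**Theorem 1.** *Suppose that $\lambda_j=O(j^{-\alpha})$ for some $\alpha>1$, and that $\log\log(1/\lambda_j)=o(j)$. Then*
$$R_n(\lambda)=(\tfrac12+o(1))B_n,$$
*and $\mathcal I(P_n)+B_n/2$ attains this risk. The worst-case risk of $\mathcal I(P_n)$ is $(1+o(1))B_n$.*

The two terms in $B_n$ describe a rare event. A distribution may spend all of its variance on an event of probability $p$. Given that event, it can carry $C_\lambda(p)$ nats through the noise, but the roughly $np$ samples from the event reveal only about $\log(np)$ of them. The theorem requires no regularity of the spectrum and no eigengap.

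For mutual information we assume power laws,
$$\lambda_j\sim Aj^{-\alpha},\qquad\mu_j\sim A'j^{-\beta},\qquad\alpha\ge\beta>1.\tag{3}$$
Since $\int_0^\infty\log(1+x^{-\alpha})\,dx=\pi/\sin(\pi/\alpha)$, we have $C_\lambda(p)\sim ap^{-1/\alpha}$ and $C_\mu(p)\sim bp^{-1/\beta}$ as $p\to0$, where
$$a=\frac{\pi(A/\sigma^2)^{1/\alpha}}{2\sin(\pi/\alpha)},\qquad b=\frac{\pi(A'/\sigma^2)^{1/\beta}}{2\sin(\pi/\beta)}.$$
If $\alpha=\beta$, label the vectors so that $a\le b$. Let
$$\Gamma(t)=\sup_{0<p\le1}p\min\{C_\lambda(p),\,C_\mu(p),\,C_\lambda(p)+C_\mu(p)-t\}.$$

**Theorem 2.** *Under (3),*
$$R_n(\lambda,\mu)=(\tfrac12+o(1))\Gamma(\log n),$$
*and $\bar T_n+\Gamma(\log n)/2$ attains this risk. As $t\to\infty$,*
$$\Gamma(t)\sim\begin{cases}(a+b)^\alpha(\alpha-1)^{\alpha-1}\alpha^{-\alpha}\,t^{1-\alpha}&\text{if }\alpha=\beta\text{ and }b<(\alpha-1)a,\\ a\,(b/t)^{\beta(\alpha-1)/\alpha}&\text{otherwise.}\end{cases}\tag{4}$$

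The analysis in [1] also assumes that the data are $K$-sub-Gaussian, meaning that $\mathbb Ee^{\langle u,X\rangle}\le e^{K^2\|u\|^2/2}$ for all $u$. Let $R_n^K$ denote either risk with this added restriction, imposed on the joint vector in the case of mutual information.

**Theorem 3.** *For power-law spectra, and for both entropy and mutual information,*
$$\liminf_{n\to\infty}\frac{R_n^K}{R_n}>0\quad\text{for every }K>0,\qquad\lim_{K\to\infty}\liminf_{n\to\infty}\frac{R_n^K}{R_n}=1.$$

Since $R_n^K\le R_n$, the power-law rates are optimal for sub-Gaussian data as well. The last result measures what PCA loses even with unlimited data.

**Proposition 2.** *Under (3), the worst-case decrease in $\mathcal M(P)$ caused by projecting each of $X$ and $Y$ onto its top $d$ population principal components is $\Theta(d^{1-\beta})$ as $d\to\infty$. This is $O(R_n(\lambda,\mu))$ if and only if*
$$d=\Omega\Big((\log n)^{\frac{\beta(\alpha-1)}{\alpha(\beta-1)}}\Big).$$

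The proofs are in the appendices. The upper bounds compare the output density with Gaussians of covariance $\sigma^2I+\operatorname{Diag}(\lambda)/p$, using many values of $p$ at once for Theorem 1. The lower bounds replace a rare Gaussian component by a random codebook whose size exceeds $np$ by at most a polylogarithmic factor. Its weights are chosen so that repeated samples do not reveal the replacement.

## IV. Examples

### A. Power-law spectra

For $\lambda_j\sim Aj^{-\alpha}$, the maximizing $p$ is asymptotic to $(a(\alpha-1)/(\alpha\log n))^\alpha$. Hence
$$R_n(\lambda)\sim\frac{a^\alpha(\alpha-1)^{\alpha-1}}{2\alpha^\alpha}(\log n)^{1-\alpha}.$$
For $\alpha=2$ this is $\pi^2A/(32\sigma^2\log n)$.

### B. Geometric spectra

Let $\lambda_j=\sigma^2e^{-\rho j}$ and $x=\log(1/p)$. Then $C_\lambda(p)=x^2/(4\rho)-x/4+O(1)$, with derivative $x/(2\rho)+O(1)$ in $x$. The maximizer satisfies $x=2\sqrt{\rho\log n}+1-3\rho/2+o(1)$, so
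$$R_n(\lambda)\sim\frac{e^{3\rho/2-1}}2\sqrt{\frac{\log n}{\rho}}\;e^{-2\sqrt{\rho\log n}}.$$
Thus geometric decay alone does not give a polynomial rate.

Here sub-Gaussianity does matter. By comparison with the population PCA projection and the bound of [3], the plug-in bias is then at most $L_d/(2\sigma^2)+O(c^dn^{-1/2})$ for every $d$. This is polynomially small for a suitable $d\asymp\log n$, so Theorem 3 does not extend to geometric spectra.

### C. Mutual information

Take $\alpha=3$ and $\beta=2$. Neither $h_\sigma(Y)$ nor $h_\sigma(X,Y)$ can be estimated with worst-case error $o(1/\log n)$. Nevertheless, (1) can be estimated with error of order $(\log n)^{-4/3}$. For PCA to lose no more than this, it must keep $d=\Omega((\log n)^{4/3})$ components. At that size, a bound of the form $c^dn^{-1/2}$ with $c>1$ is vacuous.

## V. Conclusion

We found the asymptotic minimax risk of smoothed entropy estimation for a broad family of spectra, and that of noisy mutual information estimation for power-law spectra. Both are governed by rare events that carry more information than the sample can resolve, and both are attained without dimensionality reduction. The exact constants at a fixed sub-Gaussian parameter $K$ are not determined here.

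## References

[1] K. Greenewald, B. Kingsbury, and Y. Yu, "High-dimensional smoothed entropy estimation via dimensionality reduction," arXiv:2305.04712, 2023.

[2] Z. Goldfeld, E. van den Berg, K. Greenewald, I. Melnyk, N. Nguyen, B. Kingsbury, and Y. Polyanskiy, "Estimating information flow in deep neural networks," in *ICML*, 2019.

[3] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy, "Convergence of smoothed empirical measures with applications to entropy estimation," *IEEE Trans. Inf. Theory*, vol. 66, no. 7, 2020.

[4] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," in *AISTATS*, 2020.

[5] S. Ghosh, A. Guntuboyina, S. Mukherjee, and H.-S. Tran, "Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics," arXiv:2603.23196, 2026.

[6] R. Hore and R. F. Barber, "Distribution-free certificate of similarity between distributions with blurred total variation distance," arXiv:2602.05862, 2026.

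[7] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[8] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[9] G. Valiant and P. Valiant, "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," in *STOC*, 2011.

[10] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

## Appendix A. Information Density Bounds

In all proofs we rescale to $\sigma=1$, put $t=\log n$, and take $n$ large. Let $f$ be the density of $\tilde X=X+Z$ and let $i=\log(\varphi(Z)/f(\tilde X))$. Then $0\le\mathcal I(P)=\mathbb Ei\le\mathbb E\|X\|^2/2$.

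We use two elementary facts. For a mixture $P=\sum_lw_lP_l$, the chain rule gives
$$0\le\mathcal I(P)-\sum_lw_l\mathcal I(P_l)\le H(w),\qquad\Big|\mathcal M(P)-\sum_lw_l\mathcal M(P_l)\Big|\le H(w),\tag{5}$$
where $H$ is Shannon entropy. If $\mathbb Ee^\xi\le1$ and $\mathbb P(\mathcal A)=p$, Jensen's inequality gives
$$\mathbb E[\xi\mathbf 1_{\mathcal A}]\le p\log(1/p).\tag{6}$$
For $p\le1/e$ the same bound holds for $\xi_+$, by applying (6) to $\mathcal A\cap\{\xi>0\}$.

The first lemma collects standard estimates.

**Lemma 1.** *Let $X_l$ be i.i.d. from $P$.*

*(a) For fixed probability weights $w_l$,*
$$\mathbb E\,\mathcal I\Big(\sum_lw_l\delta_{X_l}\Big)\ge-\sum_lw_l\,\mathbb E\log(w_l+e^{-i}).$$
*In particular, $0\le\mathcal I(P)-\mathbb E\mathcal I(P_n)\le\mathbb E\log(1+e^i/n)$.*

*(b) The density $\hat f=P_n*\varphi$ satisfies $\mathbb E\|\hat f-f\|_1\le2\mathbb P(i>t/2)+n^{-1/4}$.*

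*(c) The standard deviation of $\mathcal I(P_n)$ is at most $\log(en)/\sqrt n$.*

*Proof.* (a) Given $X_l$ and $Z$, the mixture density at $X_l+Z$ has mean at most $w_l\varphi(Z)+f(X_l+Z)$. Apply Jensen's inequality to its logarithm. The bias is nonnegative because $\mathcal I$ is concave.

(b) Split the kernel $\varphi(y-x)$ according to whether it exceeds $\sqrt nf(y)$. The large part has total mass $\mathbb P(i>t/2)$. The empirical mean of the small part has variance at most $f(y)^2/\sqrt n$.

(c) By (5), $\mathcal I(P_n)$ exceeds $(1-1/n)$ times its leave-one-out value by a number in $[0,\log(en)/n]$. Changing one sample therefore changes it by at most $\log(en)/n$. Apply the Efron–Stein inequality. ∎

*Proof of Proposition 1.* Data processing gives $\mathcal I(\Pi P_n)\le\mathcal I(P_n)$ for every sample. Hence
$$0\le\mathcal I(P)-\mathbb E\mathcal I(P_n)\le\mathbb E|\mathcal I(P)-\mathcal I(\Pi P_n)|.$$
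Add the bound of Lemma 1(c). ∎

Now suppose that $\mathbb EX_j^2\le\lambda_j$ for each coordinate $j$ in some orthonormal basis. For $p>0$, put $s_j=\lambda_j/p$, $C=C_\lambda$, and
$$m(p)=\sum_{j\ge1}\frac{s_j}{1+s_j},\qquad v(p)=\sum_{j\ge1}\Big(\frac{s_j}{1+s_j}\Big)^2,\qquad F(p)=C(p)-\frac{m(p)}2.$$
Every summand of $F$ is nonnegative, and $v\le m\le2C$. Let $q_p$ be the centered Gaussian density with independent coordinates of variances $1+s_j$. Summing over the coordinates of $X$, define
$$U_p=\sum_j\frac{X_j^2}{2(1+s_j)},\qquad W_p=\sum_j\frac{X_jZ_j-s_j(Z_j^2-1)/2}{1+s_j}.$$

**Lemma 2.** *For $\theta>0$,*
$$\log\frac{\varphi(Z)}{q_p(\tilde X)}\le F(p)+U_p+W_p,\qquad\mathbb EU_p\le\frac{p\,m(p)}2,\tag{7}$$
$$\mathbb E[W_p^2|X]\le2U_p+\frac{v(p)}2,\qquad\mathbb E[e^{\theta W_p}|X]\le e^{\theta^2(U_p+v(p)/4)}.\tag{8}$$
*Moreover, for any event $\mathcal A$ of probability $p$, possibly involving other random variables,*
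$$\mathbb E[i\mathbf 1_{\mathcal A}]\le(1+2\theta)\,p\,C(p)+(1+1/\theta)\,p\log(1/p).\tag{9}$$

*Proof.* Expanding the Gaussian densities gives (7) and the first part of (8). For the second part, apply to each coordinate the bound, valid for $y\ge0$,
$$\mathbb Ee^{xZ_j-y(Z_j^2-1)/2}=\frac{e^{y/2}}{\sqrt{1+y}}\,e^{x^2/(2(1+y))}\le e^{y^2/4+x^2/2}.$$

For (9), write $i\le F+U_p+W_p+\log(q_p/f)(\tilde X)$. On $\mathcal A$, the first two terms contribute at most $pC(p)$. By (6), the last contributes at most $p\log(1/p)$. Applying (6) to $\theta W_p-\theta^2(U_p+v/4)$ gives
$$\mathbb E[W_p\mathbf 1_{\mathcal A}]\le\theta^{-1}p\log(1/p)+\theta p(m/2+v/4).$$
Since $m/2+v/4\le2C$, this proves (9). ∎

## Appendix B. Upper Bound in Theorem 1

*a) The maximizer.* The derivative of $p[C(p)-\log(np)]$ is $F(p)+\log(1/p)-1-t$, which is strictly decreasing. Writing $m_0=m(p_0)$ and $v_0=v(p_0)$, the maximizer $p_0$ satisfies
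$$F(p_0)+\log(1/p_0)=t+1,\qquad B_n=p_0(m_0/2+1).\tag{10}$$
Each of the infinitely many summands of $F(p)$ grows like $\frac12\log(1/p)$, so $F(p)/\log(1/p)\to\infty$ as $p\to0$. It follows that $p_0\to0$, $p_0=n^{-o(1)}$, and $m_0,v_0\to\infty$. In particular $p_0=o(B_n)$ and $B_n=n^{-o(1)}$.

*b) A reference density at every scale.* Let $\ell^*=\lfloor\log(1/p_0)\rfloor$ and $p_\ell=p_0e^\ell$ for $0\le\ell\le\ell^*$. Subscript $\ell$ will mean evaluation at $p_\ell$. Since $-pF'(p)=v(p)/2$,
$$\Delta_\ell:=F(p_0)-F(p_\ell)=\frac12\int_0^\ell v(p_0e^u)\,du.$$
The integrand is decreasing and at least $e^{-2u}v_0$. Thus $\Delta_\ell/\ell\ge\Delta_{\ell^*}/\ell^*\to\infty$, and
$$\Delta_\ell\ge\max\{v_0/5,\ v_\ell,\ 12\ell\}\qquad(2\le\ell\le\ell^*).\tag{11}$$

Put $\bar q=\sum_\ell p_0e^{-\ell}q_\ell$, which has mass at most $2p_0$. Apply $\log(1+xy)\le\log(1+x)+y$ with $x=\varphi(Z)/(n\bar q(\tilde X))$ and $y=(\bar q/f)(\tilde X)$. Lemma 1(a), (7) and (10) give
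$$\mathcal I(P)-\mathbb E\mathcal I(P_n)\le2p_0+\mathbb E\min_\ell\log(1+e^{u_\ell}),\qquad u_\ell=1+\ell-\Delta_\ell+U_\ell+W_\ell.\tag{12}$$

*c) Choosing the scale.* For $\ell\ge2$ let $\mathcal A_\ell=\{U_\ell>\Delta_\ell/4\}$, an event determined by $X$. By Markov's inequality and (11),
$$\mathbb P(\mathcal A_\ell)\le\frac{2p_\ell m_\ell}{\Delta_\ell}\le\frac{20e^\ell B_n}{v_0}.$$
Outside $\mathcal A_\ell$, (8) and (11) give
$$\mathbb E[e^{u_\ell}|X]\le e^{1+\ell-\Delta_\ell+2U_\ell+v_\ell/4}\le e^{1+\ell-\Delta_\ell/4}\le e^{1-2\ell}.$$

The following events cover the sample space. We bound their contributions to the expectation in (12).

- On $\mathcal A_{\ell+1}\setminus\mathcal A_\ell$, $2\le\ell<\ell^*$, use scale $\ell$. The total is at most $\sum_\ell20e^{2-\ell}B_n/v_0=o(B_n)$.
- On $\mathcal A_{\ell^*}^c$, use scale $\ell^*$. The contribution is $O(p_0^2)$.
- On $\mathcal A_2$, use scale $0$ and $\log(1+e^{u_0})\le2+U_0+|W_0|$. By (7), (8) and Cauchy–Schwarz, the contribution is at most
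$$B_n+(2+\sqrt{v_0})\,\mathbb P(\mathcal A_2)+\sqrt{2B_n\mathbb P(\mathcal A_2)}=(1+o(1))B_n.$$

Hence $\mathcal I(P)-\mathbb E\mathcal I(P_n)$ lies in $[0,(1+o(1))B_n]$, uniformly in $D$ and $P$. The fluctuations are $o(B_n)$ by Lemma 1(c). This proves the upper bounds for both the shifted and the unshifted estimator. ∎

## Appendix C. Upper Bound in Theorem 2

*a) Evaluation of $\Gamma$.* Both $pC_\lambda(p)$ and $pC_\mu(p)$ increase with $p$.

Suppose $\alpha>\beta$. The objective can be positive only if $p\le(1+o(1))(b/t)^\beta$. It equals $pC_\lambda(p)$ at $p=(1-\eta)(b/t)^\beta$, for any fixed $\eta\in(0,1)$ and large $t$. This gives (4).

Suppose $\alpha=\beta$. Substituting $p=xt^{-\alpha}$ gives
$$t^{\alpha-1}\Gamma(t)\to\max_{x>0}\ x\min\{ax^{-1/\alpha},\,(a+b)x^{-1/\alpha}-1\}.$$
The maximizer is the larger of $b^\alpha$ and $((a+b)(\alpha-1)/\alpha)^\alpha$, which again gives (4).

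In both cases $t^{-\beta}\log t=o(\Gamma(t))$.

*b) Unsaturated draws.* Let $f_k$ be the true density of $V^k+Z^k$. Define $i_k$ like $\hat\imath_k$, with $f_k$ in place of $\hat f_k$. Put
$$\jmath=i_1+i_2-i_3,\qquad\delta_k=i_k-\hat\imath_k.$$
Then $\mathcal M(P)=\mathbb E\jmath$, and
$$\mathcal M(P)-\mathbb ET_n=\mathbb E[\jmath\mathbf 1_{\mathcal S}]+\mathbb E[(\delta_1+\delta_2-\delta_3)\mathbf 1_{\mathcal S^c}].\tag{13}$$

Lemma 2 uses only coordinate variances, so it applies to $V^3$ with $C=C_\lambda+C_\mu$. Applying (9) with $\theta=1$ to the event $\{i_k>t/2\}$ shows that its probability $p$ satisfies $t=O(p^{-1/\beta})$. Hence, using Lemma 1(b),
$$\mathbb P(i_k>t/2)=O(t^{-\beta}),\qquad\mathbb E\|\hat f_k-f_k\|_1=O(t^{-\beta}).$$

Given the sample, the evaluation point has density $\hat f_k$. The negative part of $\delta_k$ therefore satisfies
$$\mathbb E(\delta_k)_-=\mathbb E\int\hat f_k\log_+(f_k/\hat f_k)\le\mathbb E\|\hat f_k-f_k\|_1=O(t^{-\beta}).\tag{14}$$

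For the positive part, let $\tilde f_k$ be $\hat f_k$ with its $J$th summand deleted, and let $r_k$ be $\tilde f_k/f_k$ at the evaluation point. That point is independent of $\tilde f_k$, so
$$\mathbb E|r_k-1|=\mathbb E\|\tilde f_k-f_k\|_1=O(t^{-\beta}).$$
Now $\delta_k=\log(r_k+e^{i_k}/n)$, and $e^{i_k}/n\le r_k$ outside $\mathcal S$. Thus, outside $\mathcal S$,
$$(\delta_k)_+\le|r_k-1|+n^{-1/2}+(\log2)\mathbf 1\{i_k>t/2\}.$$
The last term of (13) is therefore $O(t^{-\beta})$.

*c) Saturated draws.* On $\mathcal S$, some $k$ has $i_k>t/2$ or $(\delta_k)_-\ge1$. Hence $p:=\mathbb P(\mathcal S)=O(t^{-\beta})$. Direct integration gives
$$\mathbb Ee^{-\jmath}=\mathbb Ee^{i_1-i_3}=\mathbb Ee^{i_2-i_3}=1.$$
By (6), $\mathbb E[\jmath\mathbf 1_{\mathcal S}]\ge-O(t^{-\beta}\log t)$.

For an upper bound, set
$$Q=\log2+\sum_k(\delta_k)_-+(i_1-i_3)_++(i_2-i_3)_+.$$
By (6) and (14), $\mathbb E[Q\mathbf 1_{\mathcal S}]=O(t^{-\beta}\log t)$. On $\mathcal S$ some $\hat\imath_k$ exceeds $t-\log2$, so $i_3\ge t-Q$. Consequently, on $\mathcal S$,
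$$\jmath\le\min\{i_1,\,i_2,\,i_1+i_2-t\}+Q.$$
Applying (9) to $i_1$ and $i_2$ gives, for each fixed $\theta>0$,
$$\mathbb E[\jmath\mathbf 1_{\mathcal S}]\le(1+2\theta)\,\Gamma\Big(\frac t{1+2\theta}\Big)+O_\theta(t^{-\beta}\log t).$$
Let $n\to\infty$ and then $\theta\to0$, using (4). We find that (13) lies in $[-o(1),1+o(1)]\,\Gamma(t)$, uniformly over the class.

*d) Averaging.* The logarithm of the block size is $(1-o(1))t$, so the same bias bound holds for $\bar T_n$. Given the sample, $\hat\imath_1+\hat\imath_2-\hat\imath_3$ is an information density with mean at most $t$, and its negative part has mean at most $1$. Hence each block estimate is at most $t+2$ in absolute value. The standard deviation of their average is $O(te^{-\sqrt t/2})=o(\Gamma(t))$. Adding $\Gamma(t)/2$ completes the proof. ∎

## Appendix D. Lower Bounds in Theorems 1 and 2

*a) Matching moments.* Let $r=\lceil t\rceil$. Let $\ell_0,\dots,\ell_r$ be the Lagrange basis polynomials for the nodes $j^2/r^2$, $0\le j\le r$, evaluated at $r^{-4}$. Then $\ell_0>0$, and for $j\ge1$,
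$$|\ell_j|\le\frac1{r^2j^2}\prod_{\substack{1\le l\le r\\ l\ne j}}\frac{l^2}{|l^2-j^2|}=\frac{2(r!)^2}{r^2j^2(r-j)!(r+j)!}\le\frac2{r^2j^2}.$$
By the interpolation formula, the measures
$$\delta_{r^{-4}}+\sum_{j\ge1}(\ell_j)_-\delta_{j^2/r^2}\qquad\text{and}\qquad\ell_0\delta_0+\sum_{j\ge1}(\ell_j)_+\delta_{j^2/r^2}$$
have the same moments of orders $0,\dots,r$. Normalize them to probability measures $\nu_{\rm a}$ and $\nu_{\rm c}$. Then $\nu_{\rm a}$ is supported on $[r^{-4},1]$, while $\nu_{\rm c}$ has mass at least $1-4r^{-2}$ at zero.

*b) Two priors.* Take a random label $\omega$, probability laws $\vartheta_\omega$, and their average $G=\mathbb E\vartheta_\omega$. Take $p\to0$ with $p=n^{-o(1)}$.

For $\nu\in\{\nu_{\rm a},\nu_{\rm c}\}$, draw a Poisson process $(u_l)$ on $(0,1]$ with intensity $2np\,\nu(du)/u$, and attach i.i.d. labels $\omega_l$. Define
$$\Xi=(1-p)\delta_0+p\,\nu(\{0\})\,G+\sum_l\frac{u_l}{2n}\vartheta_{\omega_l},\qquad P=\Xi/|\Xi|,$$
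where $|\Xi|$ is the total mass. We call the two resulting priors *atomic* and *continuous*. Write $P=(1-p')\delta_0+p'G'$, where $G'$ is the normalization of the last two terms of $\Xi$.

**Lemma 3.** *The laws of $n$ samples under the two priors are within $O(1/n)$ in total variation.*

*Proof.* First observe a Poisson process of intensity $2n\Xi$. The points arising from $(1-p)\delta_0$ have the same law under both priors. Group the others into clusters by their component $l$, treating the points from $G$ as singletons.

Under either prior, a cluster of size $k$ consists of $k$ draws from $\vartheta_\omega$ with a fresh label. The numbers of clusters of each size $k\ge1$ are independent Poisson variables, with means
$$2np\int\frac{e^{-u}u^{k-1}}{k!}\,\nu(du).$$
The atom of $\nu$ at zero accounts for the points from $G$.

Total variation is at most the sum over $k$ of the absolute differences of these means. Expanding $e^{-u}$ and using the matched moments bounds this sum by
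$$2n\sum_{j>r+1}\frac{2^j}{j!}=O(1/n).$$
Since $|\Xi|\ge3/4$, the process has at least $n$ points except with probability $e^{-\Omega(n)}$. Selecting $n$ of them in random order gives an i.i.d. sample from $P$. ∎

We will condition the priors on events of probability $1-n^{-\Omega(1)}$ on which $P$ belongs to the class. On the class, both functionals lie in $[0,\sum_j\lambda_j/2]$, so estimators may be clipped to this interval. By Lemma 3, the two means of any clipped estimator then differ by $n^{-\Omega(1)}$. For $\Psi\in\{\mathcal I,\mathcal M\}$, the triangle inequality gives
$$2\cdot(\text{minimax risk})\ge|\mathbb E_{\rm a}\Psi(P)-\mathbb E_{\rm c}\Psi(P)|-n^{-\Omega(1)}.\tag{15}$$

*c) The covariance constraint.* Let $D=\lceil n^{1/10}\rceil$ and
$$G_\lambda=\mathcal N(0,\operatorname{Diag}(s_1,\dots,s_D)),\qquad s_j=\frac{\lambda_j}{p(1+n^{-1/5})}.$$
Since $p=n^{-o(1)}$ and $\sum_{j>D}\lambda_j=n^{-\Omega(1)}$, we have $\mathcal I(G_\lambda)=C_\lambda(p)-o(1)$.

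Use $G=G_\lambda$ for entropy and $G=G_\lambda\otimes G_\mu$ for mutual information. In both cases take $\omega\sim G$ and $\vartheta_\omega=(\delta_\omega+\delta_{-\omega})/2$, so that $P$ is centered. Let $S$ be the covariance of $G$. The variance formula for Poisson sums gives
$$\mathbb E(|\Xi|-1)^2\le\frac1{2n},\qquad\mathbb E\Big\|\int S^{-1/2}xx^TS^{-1/2}\,d\Xi-pI\Big\|_F^2=O(D^2/n).$$
Condition on both deviations being at most $n^{-1/4}$, an event of probability $1-O(n^{-3/10})$. Then
$$p'=p(1+O(n^{-1/5})),\qquad\operatorname{Cov}(P)\preceq(1+n^{-1/5})\,pS.$$
Hence $P$ belongs to the required class.

*d) Entropy.* Take $p=p_0$ from (10). Under the atomic prior, $P$ is discrete, and every nonzero atom has mass at least $1/(8nr^4)$. Therefore
$$\mathcal I(P)\le H(P)\le p'\big(1+\log(8nr^4)\big)=p\big(t+O(\log t)\big).\tag{16}$$

Under the continuous prior, $P$ contains a component $\gamma[(1-q)\delta_0+qG]$ with $\gamma q=p(1+O(t^{-2}))$ and $q\sim p$. Within this component, let $E$ indicate a draw from $G$. Binary entropy at $x$ is at most $2\sqrt{x(1-x)}$, so
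$$H(E|\tilde X)\le2\sqrt q\int\sqrt{\varphi\cdot(G*\varphi)}=2\sqrt q\prod_j\Big(\frac{2\sqrt{1+s_j}}{2+s_j}\Big)^{1/2}=O(p^{5/4}).$$
The last step keeps only the first three factors, the others being at most one. The component's information is $H(E)-H(E|\tilde X)+q\mathcal I(G)$. By (5) and (10),
$$\mathcal I(P)\ge\gamma q\big[\log(1/p)+C_\lambda(p)-o(1)\big]=p\big(t+m_0/2-o(m_0)\big).\tag{17}$$

It remains to check that $\log t=o(m_0)$. Let $N=\#\{j:\lambda_j\ge p_0\}$, so that $N\to\infty$ and $N\le2m_0$. By assumption,
$$\log\log(1/p_0)\le\log\log(1/\lambda_{N+1})=o(m_0).$$
Also, $\log(1+s)\le\frac s{1+s}(1+\log(1+s))$ and (10) give $t=O(m_0\log(1/p_0))$. Hence $\log t=o(m_0)$.

The gap between (16) and (17) is thus $(1-o(1))B_n$, and (15) proves the minimax lower bound.

Finally, the largest plug-in bias over the class must be at least $(1-o(1))B_n$. Otherwise, shifting the plug-in by half that bias would contradict the lower bound. This completes the proof of Theorem 1. ∎

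*e) Mutual information.* Fix $\eta>0$. By Appendix C(a), we can choose a constant $x$ such that $p=xt^{-\beta}$ satisfies
$$p\big[\min\{C_\lambda(p),t\}+\min\{C_\mu(p),t\}-t\big]\ge(1-\eta)\Gamma(t),\tag{18}$$
and neither $C_\lambda(p)/t$ nor $C_\mu(p)/t$ tends to $1$. For $\alpha>\beta$, take $x$ just below $b^\beta$. For $\alpha=\beta$, take $x$ near the maximizer found there.

By (5), $\mathcal M(P)=p'\mathcal M(G')+O(p\log t)$.

Under the continuous prior, $G'$ is the product law $G$ apart from a fraction $O(t^{-2})$. That fraction is discrete, with entropy $O(t)$. Hence (5) gives $\mathcal M(G')=O(1)$.

Under the atomic prior, $G'=\sum_lw_l\vartheta_{\omega_l}$ with $\log(1/w_l)=t+O(\log t)$. Thus $\mathcal I(G')\le t+O(\log t)$. For its $X$-marginal, symmetrization can only increase $\mathcal I$, so Lemma 1(a) gives
$$\mathbb E\mathcal I(G'_X)\ge\mathbb E\min\{i,t\}-O(\log t),\tag{19}$$
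where $i$ is the information density of $G_\lambda$. Here Lemma 1(a) is applied given the weights. The further conditioning on the labels changes the expectation by $o(1)$, because $\mathcal I(G'_X)=O(t)$.

The variable $i$ has mean $C_\lambda(p)-o(1)$ and variance $\sum_js_j/(1+s_j)=O(t)$. Its mean is at distance $\Omega(t)$ from $t$. Using $(y-z)_+\le y^2/(4z)$ for $z>0$, we obtain
$$\mathbb E\min\{i,t\}=\min\{C_\lambda(p),t\}-O(1).$$
The same holds for the $Y$-marginal. Since $\mathcal M(G')=\mathcal I(G'_X)+\mathcal I(G'_Y)-\mathcal I(G')$, (18) gives
$$\mathbb E_{\rm a}\mathcal M(P)-\mathbb E_{\rm c}\mathcal M(P)\ge(1-\eta)\Gamma(t)-O(t^{-\beta}\log t).$$
Apply (15) and let $\eta\to0$. This completes the proof of Theorem 2. ∎

## Appendix E. Proof of Theorem 3

*a) Large $K$.* In Appendix D(c), replace each $s_j$ by $\min\{s_j,s\}$ for a large constant $s$. This replaces the constants $a,b$ by constants that tend to $a,b$ as $s\to\infty$.

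For entropy, (5) gives $\mathcal I(P)\ge p(1-O(t^{-2}))\mathcal I(G)$ under the continuous prior. Since $\log(1/p)=O(\log t)$ for power laws, this and (16) recover a fraction of the original gap that tends to one as $s\to\infty$. For mutual information, the argument of D(e) gives the same conclusion. It remains to show that $P$ is $K(s)$-sub-Gaussian with probability $1-n^{-\Omega(1)}$.

Condition on the weights, with $||\Xi|-1|\le n^{-1/4}$. There are then at most $n^2$ labels, and their weights in $G'$ satisfy $\sum_lw_l^2\le n^{-1+o(1)}$. We have $\|S\|\le s$ and $\operatorname{tr}S=O_s(t)$. Gaussian concentration therefore gives $\max_l\|\omega_l\|^2\le c_st$, except with probability $1/n$.

By symmetrization and Sauer's lemma, the expected supremum of $|G'(\mathcal H)-G(\mathcal H)|$ over half-spaces $\mathcal H$ is
$$O\Big(\sqrt{Dt\textstyle\sum_lw_l^2}\Big)=O(n^{-2/5}).$$
The supremum is thus at most $n^{-1/5}$, except with probability $O(n^{-1/5})$.

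On these events, for every unit vector $e$ and every $y>0$,
$$G'\{x:\langle e,x\rangle>y\}\le\exp\Big(-\frac{y^2}{2s}\Big)+n^{-1/5}\mathbf 1\{y^2\le c_st\}\le\exp\Big(-\frac{y^2}{2s}\Big)+\exp\Big(-\frac{y^2}{5c_s}\Big).$$
Since $G'$ is symmetric, it is $K(s)$-sub-Gaussian for a constant $K(s)$ independent of $n$. So is $P$.

*b) Any $K>0$.* We use the priors of D(b) with different components. Let $\omega$ be uniform on $\{0,1\}^k$, and let $\vartheta_\omega$ be the law of $(K\omega_j\epsilon_j)_{j\le k}$, where the $\epsilon_j$ are independent random signs. Every mixture of these laws is centered and $K$-sub-Gaussian, with covariance at most $K^2I$. We therefore condition only on $||\Xi|-1|\le n^{-1/4}$.

The information density between $\omega$ and the noisy output is a sum of $k$ i.i.d. terms, with mean $c_K>0$ and finite variance. Set $k=\lceil2t/c_K\rceil$.

For entropy, take $p=\lambda_k/(2K^2)$. The chain rule gives $\mathcal I(G)=kc_K+\mathbb E\mathcal I(\vartheta_\omega)=O(t)$. By (5),
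$$\mathbb E_{\rm c}\mathcal I(G')\ge\mathcal I(G)-o(1),\qquad\mathbb E_{\rm a}\mathcal I(G')\le t+O(\log t)+\mathbb E\mathcal I(\vartheta_\omega).$$
The gap in (15) is at least $p(t-O(\log t))=\Omega(t^{1-\alpha})$.

For mutual information, use products of such components, with independent labels. Give $Y$ dimension $k$ and $X$ dimension $k'=\lceil k^{\beta/\alpha}\rceil$, and take
$$p=\frac{\min\{\lambda_{k'},\mu_k\}}{2K^2}\asymp t^{-\beta}.$$
Under the continuous prior, (5) again gives $\mathcal M(G')=O(1)$.

Under the atomic prior, the noisy outputs $\tilde X,\tilde Y$ of $G'$ are independent given the component index $J$. Hence
$$\mathcal M(G')\ge\mathsf I(J;\tilde X)+\mathsf I(J;\tilde Y)-H(J).$$
The proof of Lemma 1(a) applies to any channel. Thus (19) bounds the expectations of the first two terms, with the information densities of the labels in place of $i$. As in D(e),
$$\mathbb E_{\rm a}\mathcal M(G')\ge\min\{k'c_K,t\}-O(\log t).$$
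The gap in (15) is $\Omega(t^{-\beta+\beta/\alpha})$, as required. ∎

## Appendix F. Proof of Proposition 2

Let $X_\perp$ be the discarded part of $X$. By the chain rule and data processing, discarding it costs at most
$$\mathsf I(X_\perp;X_\perp+Z_\perp)\le\frac12\sum_{j>d}\lambda_j.$$
The same holds for $Y$, so the total loss is $O(d^{1-\beta})$.

For the converse, let $k=\lceil d^{(\beta-1)/(\alpha-1)}\rceil$, $N=\lfloor d/k\rfloor$ and $p=ck^{-\alpha}$, where $c$ is a small constant. Let the first $d$ coordinates of $Y$ be $\mathcal N(0,\operatorname{Diag}(\mu_1,\dots,\mu_d))$, independent of everything else. Append $N$ blocks of $k$ coordinates to $Y$.

With probability $p$, draw $X\sim\mathcal N(0,I_k)$, copy it into a uniformly chosen block, and set the other blocks to zero. Otherwise, set $X$ and all the blocks to zero.

For small $c$ we have $p\le\lambda_k$ and $p/N\le2cd^{-\beta}<\mu_{2d}$. The law therefore belongs to the class, and the top $d$ principal components of $Y$ span its first $d$ coordinates. The projected mutual information is zero.

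On the other hand, two independently noised copies of a standard normal variable have mutual information $\frac12\log\frac43$. By (5),
$$\mathcal M(P)\ge\frac{pk}2\log\frac43-p\log\frac{eN}p=\Omega(d^{1-\beta}).$$
Comparing this with (4) gives the stated condition on $d$. ∎
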